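\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\A{\mathbb A}
\newcommand\PP{\mathbb P}
\newcommand\CL{\mathcal L}
\newcommand\CO{\mathcal O}
\newcommand\CH{\mathcal H}
\newcommand\dl{\deg_{\rm dl}}
\newcommand\lci{\deg_{\rm lci}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\LM}{LM}
\DeclareMathOperator{\Ch}{Ch}
\DeclareMathOperator{\Res}{Res}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{main}[theorem]{Theorem (Main)}
\newtheorem{corol-main}[theorem]{Corollary (Main)}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}[theorem]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A B\'ezout Inequality for quantifier elimination]{Erzeugungsgrad, Chow forms and a B\'ezout Inequality for Quantifier Elimination}
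\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Heintz introduced the Erzeugungsgrad to control the sets produced by quantifier elimination over algebraically closed fields. We determine how it behaves under projection, in any characteristic. The projection to $\A^n$ of an affine variety of degree $D$ is a Boolean combination of hypersurfaces of degree at most $D$, and its Erzeugungsgrad is $O(n^3D\log 2D)$, however many variables are eliminated. Blocks of $k_1,\dots,k_\omega$ quantifiers can be eliminated from a formula of total degree $d$ with polynomials of degree less than $(1+d)^{(k_1+1)\cdots(k_\omega+1)}$. The exponent $k+1$ for a block is optimal. We also compare the two degrees of constructible sets defined by Pardo and Sebasti\'an: in dimension $r$, the $LCI$-degree grows at most like the $r$-th power of the $\pi$-degree, and this power is attained. As an application, we bound the VC and Littlestone dimensions of families of classifiers with hidden variables.
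\end{abstract}

\maketitle

\section{Introduction}

The projection of an affine variety $V$ is constructible, and Heintz proved in \cite{H83} that its Zariski closure has degree at most $\deg(V)$. The closure, however, forgets which points are missing from the image. To measure a constructible set as a whole, Heintz defined its \emph{Erzeugungsgrad}: the least total degree of a family of varieties from which the set can be built by Boolean operations. Pardo and Sebasti\'an returned to this invariant in \cite{PS25} and showed that it controls the growth function and the VC-dimension of constructible families of classifiers. Their estimates take the Erzeugungsgrad of the family as given. Families are often presented as projections, and this leads back to the question behind the notion:

\emph{Does the degree bound for the closure of a projection also hold for the projection itself?}

We prove that it does. For the degrees of the equations there is no loss at all. For the Erzeugungsgrad the loss is a logarithm and the cube of the number of free variables.

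The elimination procedure of \cite{H83} removes one variable at a time and is doubly exponential. Later procedures remove a block at once \cite{CG84,Ie89,FGM90,PuS98}, and Chistov has treated systems with parameters \cite{Chi17}. Over real closed fields, the degrees in \cite{BPR96} are $d^{O(k_1)\cdots O(k_\omega)}$. To our knowledge, no earlier general bound attains the B\'ezout exponent, and none is polynomial in the degree of the projected variety. Bounds of that quality were known over a dense open subset of the image (cf. \cite{Je93,Sch03}). The difficulty lies in the degenerate fibres: if one restricts to the exceptional locus and starts again, the degrees multiply at each step.

We avoid this recursion. The leading monomial of a Chow form records which coordinates occur as the first non-zero coordinate of a point of the variety. In a family, the leading monomial is determined by the first coefficient that does not vanish. Thus both the input and the output of an elimination can be written as \emph{decision lists} of polynomials, and a single Chow form handles all fibres. A separate argument with Hilbert functions turns a decision list of any length into a short formula.

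Several ingredients come from elsewhere. Decision lists are due to Rivest \cite{Ri87}. Extreme monomials of Chow forms and the associated initial complexes were studied in \cite{KSZ92,KS95}, and Lemma \ref{key} belongs to that theory. Canny \cite{Ca90} used the first non-zero coefficient of a perturbed resultant to deal with excess components. Lemma \ref{triangular} extends the argument of \cite{RBG01}, and closures in bounded degree were studied through Hilbert functions in \cite{NW15}.

Section \ref{basic} collects the classical tools. Section \ref{lists} compares decision lists with the Erzeugungsgrad, and Section \ref{elim} proves the elimination theorems. Section \ref{two} compares the two degrees of \cite{PS22}. Section \ref{learn} contains the applications to Learning Theory.

\subsection{Summary of the manuscript}

Throughout, $K$ is an algebraically closed field, $\A^n=K^n$ with $n\ge1$, and $\pi:\A^n\times\A^k\to\A^n$ is the canonical projection.

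\begin{definition}[{\bf Decision list, $DL$-degree}]
A \emph{list} on $\A^n$ is a finite sequence $\CL=(f_1,\dots,f_s)$ of polynomials without common zeros. Its degree is $\max_i\deg(f_i)$. We put
$$\ord_\CL(x):=\min\{i\;:\;f_i(x)\neq0\}.$$
The \emph{cells} of $\CL$ are the fibres of $\ord_\CL$. The list \emph{decides} a mapping if that mapping is constant on each cell, and it decides a set if that set is a union of cells. The \emph{$DL$-degree} $\dl(C)$ of a constructible set $C$ is the least degree of a list that decides $C$.
\end{definition}

This degree is nearly equivalent to the Erzeugungsgrad, which we denote by $\grad$.

\begin{main}[{\bf $DL$-degree and Erzeugungsgrad}]\label{mainA}
Let $C\subseteq\A^n$ be constructible and let $d\ge\max\{1,\dl(C)\}$ be an integer. Then
$$\dl(C)\le\grad(C)\le16n^3d\log_2(28d).$$
\end{main}

The next statement answers the question above. Its bounds depend neither on $k$ nor on $\dim(V)$.

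\begin{main}[{\bf Chevalley's Theorem without loss of degree}]\label{mainB}
Let $V\subseteq\A^n\times\A^k$ be an algebraic variety of degree $D\ge1$. Then
$$\dl(\pi(V))\le D,\qquad \grad(\pi(V))\le16n^3D\log_2(28D).$$
In particular, $\pi(V)$ is a Boolean combination of hypersurfaces of degree at most $D$.
\end{main}

Both degrees equal $D$ for a set of $D$ points in $\A^1$. For arbitrary formulae we obtain an inequality that can be iterated.

\begin{main}[{\bf B\'ezout's Inequality for quantifier elimination}]\label{mainC}
Every constructible set $C\subseteq\A^n\times\A^k$ satisfies
$$1+\dl(\pi(C))\le(1+\dl(C))^{k+1}.$$
Consequently, let $S\subseteq\A^n$ be defined by a prenex formula with quantifier blocks of lengths $k_1,\dots,k_\omega$, whose polynomials have degrees adding up to at most $d$. With $B:=(1+d)^{(k_1+1)\cdots(k_\omega+1)}$, we have
$$\dl(S)<B,\qquad\grad(S)\le16n^3B\log_2(28B).$$
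\end{main}

The exponent $k+1$ is optimal, and so is the resulting exponent $2^q$ for formulae of quantifier rank $q$. For prenex formulae we show that the best exponent is at least $(k_1+1)k_2\cdots k_\omega$, and at least the Fibonacci number $F_{\omega+2}$. We do not determine it exactly when there are several blocks. All these results concern degrees, and we make no claim about running times.

Two degrees of constructible sets that satisfy B\'ezout's Inequality, $\deg_\pi$ and $\lci$, were introduced in \cite{PS22}. The first behaves well under projection, while the second appears in the combinatorial bounds of \cite{PS25}. One has $\deg_\pi\le\lci$. We find the exact exponent of the reverse inequality.

\begin{main}[{\bf The two degrees compared}]\label{mainD}
Let $C\subseteq\A^n$ be a constructible set of dimension $r\ge1$, and let $D:=\deg_\pi(C)$. Then
$$\lci(C)\le D+D^2+\dots+D^{r+1}\qquad\text{and}\qquad\lci(C)\le(r+n^{r-1})D^r.$$
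Conversely, for all $n>r\ge1$ and $m\ge r$, some constructible set $C\subseteq\A^n$ of dimension $r$ satisfies
$$\deg_\pi(C)\le rm,\qquad\lci(C)\ge\binom mr.$$
\end{main}

For $m=2r$ this gives $\deg_\pi(C)\le2r^2$ and $\lci(C)\ge2^r$. Hence the two degrees are not polynomially related.

Finally, let $V\subseteq\A^N\times\A^n$ and $\emptyset\ne\Omega\subseteq\A^N$ be constructible. As in \cite{PS25}, let $\CH(V,\Omega)$ be the family of characteristic functions of the sets $\{x:(a,x)\in V\}$, for $a\in\Omega$.

\begin{corol-main}\label{mainE}
Assume that $V$ is the projection of an algebraic variety of degree $D\ge1$ or, more generally, that $\dl(V)\le D$. Put $\rho:=\dim(\Omega)$. Then the growth function satisfies
$$G(\CH(V,\Omega),m)\le\deg(\overline\Omega)\binom{mD+\rho}{\rho}.$$
Both the VC-dimension and the Littlestone dimension of $\CH(V,\Omega)$ are at most
$$2\rho\log_2(5D)+2\log_2\deg(\overline\Omega).$$
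\end{corol-main}

\section{Basic notions of Elimination Theory}\label{basic}

\subsection{Degrees according to \cite{H83} and \cite{PS22}}

A \emph{variety} is a Zariski closed set, and $V(f_1,\dots,f_s)$ denotes a set of common zeros. The degree of a variety is the sum of the degrees of all its irreducible components. The degree of a locally closed set is that of its closure. We use the following facts from \cite{H83}.
\begin{itemize}
\item[(H1)] $\deg(V\cap W)\le\deg(V)\deg(W)$ (B\'ezout's Inequality).
\item[(H2)] The closure of a linear image of $V$ has degree at most $\deg(V)$.
\item[(H3)] A variety $V$ is the zero set of polynomials of degree at most $\deg(V)$.
\item[(H4)] A subset of $\A^n$ cut out by polynomials of degree at most $t$ is cut out by $n+1$ general linear combinations of them.
\end{itemize}
For a constructible set $C\subseteq\A^n$ we consider three invariants (cf. \cite{PS22,PS25}).
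\begin{itemize}
\item $\grad(C)$ is the least value of $\sum_i\deg(W_i)$ over the finite families of irreducible varieties $W_i$ of which $C$ is a Boolean combination.
\item $\lci(C)$ is the least value of $\sum_i\deg(E_i)$ over the presentations of $C$ as a finite union of irreducible locally closed sets $E_i$.
\item $\deg_\pi(C)$ is the least degree of a locally closed subset of some $\A^n\times\A^k$ whose projection is $C$.
\end{itemize}
The definition of $\lci$ in \cite{PS22} also asks the $E_i$ to be maximal and to have distinct closures. Merging and enlarging pieces shows that this does not change the minimum. By (H3) and (H4), $\grad(C)$ agrees up to a factor $n+1$ with the least sum of the degrees of the polynomials in a quantifier-free definition of $C$.

\subsection{Chow forms and resultants}

Let $X\subseteq\PP^{N-1}$ be a non-empty projective variety of pure dimension $r$, with coordinates $X_1,\dots,X_N$. Let $u=(u_{ij})$, with $0\le i\le r$ and $1\le j\le N$, be a matrix of variables. We view its rows $u_0,\dots,u_r$ as linear forms. An \emph{eliminant} of $X$ is a polynomial $R(u)$ that vanishes exactly when these forms have a common zero on $X$.

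An irreducible $X$ has an irreducible eliminant, its \emph{Chow form} $\Ch_X$. It is unique up to a scalar and homogeneous of degree $\deg(X)$ in each row (cf. \cite[I.3]{Ko96}). In general, the eliminants of $X$ are the products of positive powers of the Chow forms of all its components. We need two more properties.
\begin{itemize}
\item[(E1)] Let $r\ge1$ and let $\ell$ be a linear form. Then $R(\ell,u_1,\dots,u_r)$ is non-zero if and only if $\ell$ vanishes on no component of $X$. In that case it is an eliminant of $X\cap V(\ell)$.
\item[(E2)] The total degree of $\Ch_X$ in the variables of any one column is at most $\deg(X)$.
\end{itemize}
Property (E1) follows from the definition. For (E2), note that an invertible row operation preserves the zero set of $\Ch_X$, so it multiplies $\Ch_X$ by a non-zero constant. Any numerical matrix can be brought by such an operation to one whose chosen column is zero outside row $0$. Multiplying that column by $\tau$ therefore gives a polynomial of degree at most $\deg(X)$ in $\tau$.

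The resultant $\Res$ of $k+1$ forms of degree $e$ in $Z_0,\dots,Z_k$ is an integer polynomial in their coefficients. It vanishes exactly when the forms have a common zero in $\PP^k$. It is weighted homogeneous of weight $e^{k+1}$ if the coefficient of each monomial is weighted by the exponent of $Z_0$ in that monomial \cite{Jo91}.

\subsection{Hilbert functions and interpolation}

For any subset $Y\subseteq\A^n$, let $I_t(Y)$ be the space of polynomials of degree at most $t$ that vanish on $Y$. Let $H_Y(t)$ be its codimension among all polynomials of degree at most $t$. Chardin's bound \cite{Ch89}, applied to each component, gives for a non-empty constructible set $Y$:
\begin{equation}\label{chardin}
H_Y(t)\le\deg(\overline Y)\binom{t+\dim Y}{\dim Y}.
\end{equation}
The next two lemmas are classical. We include their short proofs.

\begin{lemma}\label{growth}
For all $Y\subseteq\A^n$ and $t\ge0$, we have $(t+1)H_Y(t+1)\le(t+n+1)H_Y(t)$.
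\end{lemma}

\begin{proof}
The number $H_Y(t)$ counts the monomials of degree $t$ in $n+1$ variables outside an initial ideal of the homogeneous ideal of $Y$. Call these monomials standard. Their divisors are standard. Let each standard monomial $X^a$ of degree $t+1$ give weight $a_i$ to $X^a/X_i$. It gives $t+1$ in total, while a monomial $X^b$ of degree $t$ receives at most $\sum_i(b_i+1)=t+n+1$.
\end{proof}

\begin{lemma}\label{isolated}
Let $Z\subseteq\A^n$ be cut out by polynomials of degree at most $D$, and let $x$ be an isolated point of $Z$. Some polynomial of degree at most $n(D-1)$ vanishes on $Z\setminus\{x\}$ but not at $x$.
\end{lemma}

\begin{proof}
The point $x$ is an isolated zero of $n$ general linear combinations $g_1,\dots,g_n$ of the equations. Write $g_i(X)-g_i(Y)=\sum_ja_{ij}(X,Y)(X_j-Y_j)$ with $\deg(a_{ij})<D$, and put $\Delta:=\det(a_{ij})$. Let $A$ be the local ring of $K[X]/(g_1,\dots,g_n)$ at $x$.

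For $y\in Z\setminus\{x\}$, Cramer's rule gives $(X_j-y_j)\Delta(X,y)=0$ in $A$ for all $j$. Some $X_j-y_j$ is a unit, so $\Delta(X,y)=0$ in $A$. On the other hand, $\Delta(X,x)$ generates the socle of $A$ (Wiebe's lemma, cf. \cite[\S2.3]{BH}), so it is non-zero. Choose a linear functional $\lambda$ on $A$ that does not vanish on it. Then $\lambda(\Delta(X,Y))\in K[Y]$ is the required polynomial.
\end{proof}

\section{Decision lists and the Erzeugungsgrad}\label{lists}

\subsection{Basic properties and preparatory results}

For a list $\CL=(f_1,\dots,f_s)$ we write $Z_i:=V(f_1,\dots,f_{i-1})$, so that $Z_1=\A^n$ and $Z_{s+1}=\emptyset$. Its cells are the sets $S_i:=Z_i\setminus Z_{i+1}$.

\begin{lemma}[{\bf Product of lists}]\label{product}
Let $\CL=(f_i)_i$ be a list of degree at most $d$. For each $i$, let $\CL_i=(g_{ij})_j$ be a list of degree at most $e$. Then a list of degree at most $d+e$ decides the mapping $x\mapsto(i,\ord_{\CL_i}(x))$, where $i=\ord_\CL(x)$. In particular, every Boolean combination of $C_1,\dots,C_m$ has $DL$-degree at most $\sum_j\dl(C_j)$.
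\end{lemma}

\begin{proof}
Order the products $f_ig_{ij}$ lexicographically by $(i,j)$. The first one that does not vanish at $x$ has the stated index.
\end{proof}

The variety $V(f_1,\dots,f_s)$ is decided by $(f_1,\dots,f_s,1)$. Hence a set defined by a quantifier-free formula has $DL$-degree at most the sum of the degrees of its polynomials. By (H3) we also obtain $\dl(C)\le\grad(C)$.

Since the sets $Z_i$ are nested, the length of a list plays no role in the next two estimates. The first adapts the inductive count of \cite{H83}.

\begin{lemma}\label{bezout}
Let $\CL$ have degree at most $d$, and let $Y$ be an irreducible variety of dimension $r$. Consider the varieties that are an irreducible component of some $Y\cap Z_i$. Those of dimension $r-c$ have total degree at most $\deg(Y)d^c$.
\end{lemma}

\begin{proof}
For an irreducible variety $X$, let $i(X)$ be the least $i$ such that $f_i$ does not vanish identically on $X$. Put $T_0:=\{Y\}$, and let $T_{c+1}$ consist of the components of $X\cap V(f_{i(X)})$ for $X\in T_c$. The members of $T_c$ have dimension $r-c$. By (H1), their total degree is at most $\deg(Y)d^c$.

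Let $W$ be a component of $Y\cap Z_i$, and choose $X\in\bigcup_cT_c$ of least dimension containing $W$. If $i(X)<i$, then $W\subseteq X\cap V(f_{i(X)})$, contrary to this choice. Thus $X\subseteq Y\cap Z_i$, and $W=X$.
\end{proof}

\begin{lemma}\label{triangular}
Let $\CL$ have degree at most $d$. For all $Y\subseteq\A^n$ and $t\ge0$, we have
$$\sum_iH_{Y\cap S_i}(t)\le H_Y(t+d).$$
In particular, $Y$ meets at most $H_Y(d)$ cells.
\end{lemma}

\begin{proof}
For each $i$, choose $H_{Y\cap S_i}(t)$ polynomials $g_{ij}$ of degree at most $t$ that are linearly independent on $Y\cap S_i$. Suppose that the products $f_ig_{ij}$ satisfy a non-trivial linear relation on $Y$, and let $i$ be the largest index occurring in it. On $S_i$ the earlier entries of $\CL$ vanish and $f_i$ has no zeros. So the $g_{ij}$ are dependent on $Y\cap S_i$, a contradiction. The last assertion is the case $t=0$.
\end{proof}

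\subsection{From a long list to a short formula}

\begin{theorem}\label{compress}
Let $C\subseteq\A^n$ satisfy $\dl(C)\le d$, with $d\ge1$. Put $m:=\lceil n\log_2(14d)\rceil$. Then
$$C=\bigcup_{l=0}^{m-1}(A_l\setminus B_l),$$
where each $A_l$ and each $B_l$ is cut out by $n+1$ polynomials of degree at most $(3n+1)d$.
\end{theorem}

\begin{proof}
Put $t_0:=3nd$ and $t:=t_0+d$. Lemma \ref{growth} gives, for every set $Y$,
$$H_Y(t)\le(1+n/t_0)^dH_Y(t_0)\le e^{1/3}H_Y(t_0)\le\tfrac32H_Y(t_0).$$
Both $C$ and its complement are unions of cells of a list of degree at most $d$. Hilbert functions are sub-additive under unions, so Lemma \ref{triangular} yields
\begin{equation}\label{almost}
H_{Y\cap C}(t)+H_{Y\setminus C}(t)\le\tfrac32\bigl(H_{Y\cap C}(t_0)+H_{Y\setminus C}(t_0)\bigr)\le\tfrac32H_Y(t).
\end{equation}
Starting from $Y_0:=\A^n$, define
$$A_l:=V(I_t(Y_l\cap C)),\qquad B_l:=V(I_t(Y_l\setminus C)),\qquad Y_{l+1}:=A_l\cap B_l.$$
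Each $Y_l$ is cut out in degree at most $t$, so $A_l,B_l\subseteq Y_l$. The spaces $I_t(Y_l\cap C)$ and $I_t(Y_l\setminus C)$ intersect in $I_t(Y_l)$, and their sum lies in $I_t(Y_{l+1})$. Hence, by \eqref{almost},
$$H_{Y_{l+1}}(t)\le H_{Y_l\cap C}(t)+H_{Y_l\setminus C}(t)-H_{Y_l}(t)\le\tfrac12H_{Y_l}(t).$$
Now $H_{Y_0}(t)=\binom{t+n}{n}\le(e(4d+1))^n<2^m$. Thus $H_{Y_m}(t)=0$, which means $Y_m=\emptyset$.

A point of $A_l\setminus B_l$ lies in $Y_l$ but not in $Y_l\setminus C$, so it lies in $C$. Conversely, a point of $C$ lies in $Y_l\setminus Y_{l+1}$ for some $l<m$. It then belongs to $A_l$, and therefore not to $B_l$. Fact (H4) gives the number of equations.
\end{proof}

The degrees of these polynomials add up to at most $2m(n+1)(3n+1)d\le16n^3d\log_2(28d)$. This completes the proof of Theorem \ref{mainA}.

\section{Quantifier elimination: revisiting \cite{H83} with Chow forms}\label{elim}

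\subsection{The leading monomial of an eliminant}

The \emph{order} $\ord(p)$ of a point $p\in\PP^{N-1}$ is the index of its first non-zero coordinate. We arrange the variables of an eliminant column by column:
$$u_{01}>u_{11}>\dots>u_{r1}>u_{02}>\dots>u_{rN}.$$
Leading monomials $\LM$ and leading coefficients refer to the resulting lexicographic order.

\begin{lemma}\label{key}
Let $R$ be an eliminant of $X$. Then $X$ has a point of order $j$ if and only if some variable of column $j$ divides $\LM(R)$.
\end{lemma}

\begin{proof}
We use induction on $r=\dim(X)$. Leading monomials are multiplicative, so we may assume that $X$ is irreducible of degree $D$ and that $R=\Ch_X$. Let $X_j$ be the first coordinate that does not vanish identically on $X$. Then $R$ does not involve the columns before $j$.

If $r=0$, then $X=\{p\}$ and $R=\sum_lp_lu_{0l}$, so $\LM(R)=u_{0j}$. Let $r\ge1$. As $R$ is homogeneous of degree $D$ in row $0$, the coefficient of $u_{0j}^D$ in $R$ is $R':=R(X_j,u_1,\dots,u_r)$. By (E1), this is a non-zero eliminant of $X':=X\cap V(X_j)$. Since $u_{0j}$ is the largest variable in $R$,
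\begin{equation}\label{recursion}
\LM(R)=u_{0j}^D\,\LM(R'),
\end{equation}
and $R$ and $R'$ have the same leading coefficient. The orders attained on $X$ are $j$ and the orders attained on $X'$. The induction hypothesis finishes the proof.
\end{proof}

We also need a version of this lemma for specializations. Let $\CO$ be a valuation ring of an algebraically closed field $F$, with residue field $K$. A bar denotes reduction. A point of $\PP^{N-1}(F)$ is reduced after scaling its coordinates so that they lie in $\CO$ and one of them is a unit.

\begin{lemma}\label{lift}
Let $R\in\CO[u]$ be an eliminant of $X\subseteq\PP^{N-1}(F)$. Assume that $\overline R$ is an eliminant of $Y\subseteq\PP^{N-1}(K)$, and let $q\in Y$.
\begin{enumerate}
\item There is $p\in X$ with $\overline p=q$.
\item If the leading coefficient of $R$ is a unit, then $p$ can be chosen with $\ord(p)=\ord(q)$.
\end{enumerate}
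\end{lemma}

\begin{proof}
By Gauss's Lemma, $R$ is a unit times a product of Chow forms that lie in $\CO[u]$ and have non-zero reduction. Each of these reductions is a non-constant divisor of $\overline R$. So it is an eliminant of a union of components of $Y$, and these unions cover $Y$. If the leading coefficient of $R$ is a unit, so is that of each factor. Hence we may assume that $X$ is irreducible and $R=\Ch_X$. We prove both claims by induction on $r=\dim(X)$. They are clear for $r=0$, when $R=\sum_lp_lu_{0l}$. Let $r\ge1$.

For (1), choose a linear form $\ell$ over $\CO$ whose reduction vanishes at $q$ but on no component of $Y$. By (E1), the polynomial $R(\ell,u_1,\dots,u_r)$ reduces to an eliminant of $Y\cap V(\overline\ell)$. In particular it is non-zero, so it is an eliminant of $X\cap V(\ell)$. The induction hypothesis applies.

For (2), take $j$ and $R'$ as in \eqref{recursion}. Any lift $p$ of $q$ satisfies $j\le\ord(p)\le\ord(q)$, so we are done if $\ord(q)=j$. Otherwise $q\in Y\cap V(X_j)$. The leading coefficient of $R'$ is a unit, so $\overline{R'}\ne0$. By (E1), $\overline{R'}$ is an eliminant of $Y\cap V(X_j)$. Apply the induction hypothesis to $R'$.
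\end{proof}

\subsection{Projections of algebraic varieties}

Theorem \ref{mainB} follows from Theorem \ref{mainA} and Claim (1) below. Claim (2) will be used in Section \ref{two}.

\begin{theorem}\label{chevalley}
Let $V\subseteq\A^n\times\A^k$ be a variety of degree $D\ge1$. There is a list on $\A^n$ of degree at most $D$ such that every cell $S$ has the following properties.
\begin{enumerate}
\item $S$ is contained in $\pi(V)$ or disjoint from it.
\item For every open set $U\subseteq\A^n\times\A^k$, the set $\pi(V\cap U)\cap S$ is open in $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
Both properties pass to subsets of $S$ and to finite unions of varieties. By Lemma \ref{product}, we may therefore assume that $V$ is irreducible. For $x\in\A^n$, let $X(x)\subseteq\PP^{n+k}$ be the closure of
$$\{(y-x:1:z)\;:\;(y,z)\in V\}.$$
The points of order $n+1$ on $X(x)$ are the points $(0:1:z)$ with $(x,z)\in V$.

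Write the rows of $u$ as $u_i=(\mu_i,c_i,\lambda_i)$, according to the three groups of coordinates. The Chow form of $X(x)$ is
$$R(x;u):=\Ch_{X(0)}\bigl((\mu_i,\;c_i-\mu_i\cdot x,\;\lambda_i)_i\bigr).$$
The point $x$ enters through a single column. By (E2), $R$ has degree at most $D$ in $x$. Regard $R$ as a polynomial in $u$, and let $\CL$ be the sequence of its coefficients, in decreasing order of monomials. They have no common zero, because $R(x;u)\ne0$ for every $x$. So $\CL$ is a list of degree at most $D$, and $\LM(R(x;u))$ is constant on each cell. Lemma \ref{key} gives (1).

Suppose that the constructible set $E:=\pi(V\cap U)\cap S$ is not open in $S$. Then some $x_0\in E$ lies in the closure of $S\setminus E$. Hence $x_0$ lies on an irreducible curve $\Gamma$ whose general points belong to $S\setminus E$. Let $F$ be an algebraic closure of $K(\Gamma)$, and let $\xi\in F^n$ be the generic point of $\Gamma$. Choose a valuation ring $\CO$ of $F$ that dominates the local ring of $\Gamma$ at $x_0$. Its residue field is $K$.

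The Chow form $R(\xi;u)\in\CO[u]$ of $X(\xi)$ reduces to $R(x_0;u)$. Its leading coefficient is a unit, because $x_0$ and the general points of $\Gamma$ lie in the same cell. Take $(x_0,z_0)\in V\cap U$. By Lemma \ref{lift}, the point $(0:1:z_0)$ lifts to a point $(0:1:z)$ of $X(\xi)$. Thus $(\xi,z)$ is an $F$-point of $V$ that reduces to $(x_0,z_0)$. The smallest $K$-variety containing it is irreducible, lies in $V$, meets $U$ and dominates $\Gamma$. So the general points of $\Gamma$ lie in $\pi(V\cap U)$, a contradiction.
\end{proof}

\begin{example}
For the hyperbola $V=\{yz=1\}$, the coefficient of $\mu_0^2$ in $R(x;u)$ is $\lambda_1(xc_1+\lambda_1)$, up to a constant. The column $c$ occurs in the leading monomial exactly when $x\ne0$.
\end{example}

\subsection{Elimination of blocks of quantifiers}

\begin{theorem}\label{block}
Let $\CL=(f_1,\dots,f_s)$ be a list on $\A^n\times\A^k$ of degree at most $d$. There is a list on $\A^n$ of degree at most $d(d+1)^k$ that decides the mapping
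$$x\longmapsto\{\ord_\CL(x,z)\;:\;z\in\A^k\}.$$
Its coefficients lie in the ring generated by the coefficients of $\CL$.
\end{theorem}

\begin{proof}
Consider the following forms of degree $d+1$ in $Z_0,\dots,Z_k$:
$$G_j:=Z_0^{d+1}f_j(x,Z_1/Z_0,\dots,Z_k/Z_0)\quad(1\le j\le s),\qquad G_{s+l}:=Z_l^{d+1}\quad(1\le l\le k).$$
For every $x$ they have no common zero in $\PP^k$. So they define a finite morphism onto a variety $X(x)\subseteq\PP^{s+k-1}$ of dimension $k$. The forms $G_1,\dots,G_s$ vanish on the hyperplane $Z_0=0$. Hence the orders $j\le s$ attained on $X(x)$ are exactly the values $\ord_\CL(x,z)$ with $z\in\A^k$.

The polynomial
$$R(x;u):=\Res\Bigl(\sum_ju_{0j}G_j,\;\dots,\;\sum_ju_{kj}G_j\Bigr)$$
is an eliminant of $X(x)$ for every $x$. Its coefficients with respect to $u$, in decreasing order of monomials, form a list. By Lemma \ref{key}, this list decides the stated mapping.

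It remains to bound the degree in $x$. Take a monomial in which $Z_0$ has exponent $a$, where $0\le a\le d+1$. Its coefficient in any $G_j$ has degree in $x$ at most $\max\{a-1,0\}\le ad/(d+1)$. The resultant has weight $(d+1)^{k+1}$, so its degree in $x$ is at most $d(d+1)^k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mainC}]
If $\CL$ decides $C$, the list of Theorem \ref{block} decides $\pi(C)$. Moreover, $1+d(d+1)^k\le(1+d)^{k+1}$. The $DL$-degree is invariant under complement, so the same inequality holds for a universal block. The quantifier-free part of the formula has $DL$-degree at most $d$, by Lemma \ref{product}. Eliminate the blocks one after another and apply Theorem \ref{mainA}.
\end{proof}

\subsection{Lower bounds}

A finite set $S\subseteq\A^1$ satisfies $\dl(S)=\sharp(S)$, since the first non-zero entry of a list deciding $S$ must vanish on $S$. Lower bounds therefore come from defining large finite sets. As in \cite{H83}, we use iterates.

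Fix $f\in K[T]$ of degree $d\ge1$ with $f'\ne0$, and write $f^{[\ell]}$ for its $\ell$-th iterate. For general $c$, the equation $f^{[\ell]}(x)=c$ has $d^\ell$ solutions. The classical way of expressing it in prenex form spends three quantifiers on each doubling of $\ell$; see \cite{FLVW22} for related counts in graphs. We use unequal subdivisions instead, as in Fibonacci search.

\begin{proposition}\label{lower}
Given $k_1,\dots,k_\omega\ge1$, put $U_{\omega+2}:=0$, $U_{\omega+1}:=1$,
$$U_i:=k_iU_{i+1}+U_{i+2}\quad(1\le i\le\omega),\qquad T_i:=U_i+U_{i+1}\quad(1\le i\le\omega+1).$$
There is a prenex formula, with one free variable and alternating blocks of lengths $k_1,\dots,k_\omega$, that defines a finite set of at least $d^{T_1}$ points. Its quantifier-free part has $DL$-degree at most $d+k_1+\dots+k_{\omega-1}$.
\end{proposition}

\begin{proof}
Choose $c$ such that $P:=\{x:f^{[T_1]}(x)=c\}$ has $d^{T_1}$ points. Choose $\max_ik_i$ distinct \emph{labels} $\lambda_1,\lambda_2,\ldots\in K$, none of the form $f^{[a]}(x)$ with $x\in P$ and $0\le a\le T_1$. A \emph{segment} is a pair $(\alpha,\beta)\in K^2$ together with a length $\ell$. It is \emph{true} if $f^{[\ell]}(\alpha)=\beta$.

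We describe the formula as a game. Two players alternate, and move $i$ assigns values to block $i$. In each move the player takes a segment and asserts that it is true or that it is false. The player then cuts it into consecutive pieces by writing intermediate values. In doing so, the player asserts that all pieces but the last are true, and makes the same assertion about the last piece as about the segment. In move $i$ the last piece has length $T_{i+1}$ and the others have length $U_{i+1}$.

In move $1$ the segment is $(x,c)$, of length $T_1$. It is asserted to be true, and all $k_1$ variables are intermediate values. In move $i\ge2$ the player takes a piece from the previous move and denies what was asserted about it. The piece is selected as follows.
\begin{itemize}
\item If the first variable of the block equals $\lambda_j$, and there is a $j$-th piece other than the last, that piece is taken. The other $k_i-1$ variables are the intermediate values.
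\item Otherwise the last piece is taken, and all $k_i$ variables are intermediate values.
\end{itemize}
The lengths fit, because $U_i=(k_i-1)U_{i+1}+T_{i+1}$ and $T_i=k_iU_{i+1}+T_{i+1}$. After move $\omega$ all pieces have length $1$. The last player wins if and only if all the assertions about these pieces are right.

The quantifier-free part says that the first player wins. By Lemma \ref{product}, comparing the first variable of block $i$ with $k_{i-1}$ labels costs degree $k_{i-1}$. Once these comparisons are made, the ends $(\alpha_j,\beta_j)$ of the final pieces are specified variables or the constant $c$. The list $(f(\alpha_1)-\beta_1,f(\alpha_2)-\beta_2,\dots,1)$ then decides the winner. This gives the bound on the $DL$-degree.

Suppose that none of the values $f^{[a]}(x)$, $0\le a\le T_1$, is a label. We claim that the player who is right about the first segment wins, and can keep the left end of the current segment equal to the correct iterate of $x$. When moving, this player writes the correct iterates, and all the resulting assertions are right. Whichever piece the opponent takes, the opponent's assertion about it is wrong. At least one of the opponent's assertions about the new pieces is then wrong, and the leftmost such piece has a correct left end. The winning player takes that piece. This proves the claim.

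The hypothesis of the claim holds on $P$ and for all but finitely many $x$. So the set defined by the formula contains $P$ and is finite.
\end{proof}

For $\omega=1$ we get $T_1=k_1+1$, so the first inequality of Theorem \ref{mainC} is asymptotically attained as $d\to\infty$. In general $T_1\ge(k_1+1)k_2\cdots k_\omega$ and $T_1\ge F_{\omega+2}$. For prenex formulae with $v$ quantified variables, the best exponent of $d$ thus lies between $F_{v+2}$ and $2^v$.

\begin{remark}
For formulae that need not be prenex, the exponent is exact. Suppose that a formula has quantifier rank $q$ and that the degrees of its atoms, counted with repetition, add up to $d$. The function $g_q(d):=(1+d)^{2^q}-1$ is super-additive. Induction on the formula, using Lemma \ref{product} and Theorem \ref{mainC}, shows that the set it defines has $DL$-degree at most $g_q(d)$. Conversely, let $\Phi_0(x,y)$ be $y=f(x)$, and let $\Phi_{q+1}(x,y)$ be $\exists z\,(\Phi_q(x,z)\wedge\Phi_q(z,y))$. Then $\Phi_q(x,c)$ has $d=2^q\deg(f)$ and defines $(d/2^q)^{2^q}$ points.
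\end{remark}

\section{Comparison of the two degrees of \cite{PS22}}\label{two}

This section proves Theorem \ref{mainD}. The $\pi$-degree allows a closed set of arbitrarily large degree to be removed before projecting. Claim (2) of Theorem \ref{chevalley} handles all such removals with a single list.

\subsection{Upper bounds}

\begin{proposition}
Let $C\subseteq\A^n$ be constructible of dimension $r\ge1$, and let $D:=\deg_\pi(C)$. Then $\lci(C)\le D+\dots+D^{r+1}$ and $\lci(C)\le(r+n^{r-1})D^r$.
\end{proposition}

\begin{proof}
Write $C=\pi(V\cap U)$, where $V$ is a variety of degree $D$ and $U$ is open. Both bounds are super-additive in $D$ and increasing in $r$, and a component of $V$ whose image is a point contributes at most $1$. So we may assume that $V$ is irreducible. Then $Y:=\overline C$ is irreducible, and $\deg(Y)\le D$ by (H2).

Take the list $\CL$ of Theorem \ref{chevalley}. If $W$ is a component of $Y\cap Z_i$, then $W\cap S_i\cap C$ is open in $W$, by Claim (2). These sets cover $C$. A given $W$ yields a non-empty set for at most one $i$. Lemma \ref{bezout} now gives the first bound. It also shows that the pieces of positive dimension have total degree at most $D+\dots+D^r\le rD^r$.

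The other pieces form a finite set $P\subseteq C$, which we cover more cheaply. A point $x\in P$ is isolated in $Y\cap Z_i$, where $i=\ord_\CL(x)$. By (H3), this variety is cut out in degree at most $D$. Lemma \ref{isolated} gives a polynomial of degree at most $n(D-1)$ that is non-zero at $x$ and vanishes at all other points of $P$ of order at least $i$. By triangularity, every function on $P$ is the restriction of a polynomial of degree at most $n(D-1)$.

Given $y\notin P$, choose an affine linear function $\ell$ that vanishes at $y$ and nowhere on $P$. Let $q$ interpolate $1/\ell$ on $P$. Then $1-\ell q$ vanishes on $P$ but not at $y$. Hence $P$ is cut out by polynomials of degree at most $nD$.

The closure $Y'$ of $Y\setminus C$ has dimension at most $r-1$. So $r-1$ general elements $q_1,\dots,q_{r-1}$ of $I_{nD}(P)$ have finitely many common zeros on $Y'$. Put $\Gamma:=Y\cap V(q_1,\dots,q_{r-1})$. Then $\Gamma\cap C$ contains $P$ and has finite complement in $\Gamma$. It is therefore locally closed, of degree at most $D(nD)^{r-1}$. The second bound follows.
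\end{proof}

\subsection{Sharpness of the exponent}

\begin{proposition}
For all $m\ge r\ge1$, there is a constructible set $C\subseteq\A^{r+1}$ of dimension $r$ with $\deg_\pi(C)\le rm$ and $\lci(C)\ge\binom mr$.
\end{proposition}

\begin{proof}
We start from a finite mapping whose $r$-fold locus is a curve of large degree. We then remove points upstairs in a way that forces this curve to occur in any cheap decomposition of the image.

Let $P_i\cong\A^i$ be the space of monic polynomials of degree $i$ in $T$, and let $t\mapsto h_t$ parametrize a general line in $P_m$. The polynomial $h_t$ is separable for general $t$. Bertini's Theorem \cite[Th\'eor\`eme 6.3]{Jo83} states, in any characteristic, that the preimage of a general hyperplane under a morphism from an irreducible variety is irreducible, provided that the image has dimension at least $2$. Applying it $m-1$ times shows that
$$\Sigma:=\Bigl\{(t,v_1,\dots,v_m)\;:\;h_t=\prod_j(T-v_j)\Bigr\}$$
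is an irreducible curve. We work in $\A^{r+1}=\A^1\times P_r$ and put
$$V:=\{(t,g,v)\in\A^1\times P_r\times\A^1\;:\;h_t(v)=g(v)=0\}.$$
This variety has pure dimension $r$ and degree at most $rm$. The projection $\pi(t,g,v)=(t,g)$ is finite on it.

For $1\le i\le r$, consider the variety and the finite morphism
$$N_i:=\{(t,a,b)\in\A^1\times P_i\times P_{r-i}\;:\;a\mid h_t\},\qquad\nu_i:N_i\to\A^1\times P_r,\quad\nu_i(t,a,b):=(t,ab).$$
The image of $\nu_i$ is the variety $M_i:=\{(t,g):\deg\gcd(h_t,g)\ge i\}$, and $M_1=\pi(V)$. Put $M:=M_r$ and $\Delta:=\binom mr$. Both $M$ and $\nu_i^{-1}(M)=\{(t,a,b):ab\mid h_t\}$ are images of $\Sigma$, so they are irreducible curves. A general hyperplane $t=\text{const}$ meets $M$ in $\Delta$ points. Hence $\deg(M)\ge\Delta$.

By (H1), (H3) and (H4), there is a constant $R$ with the following property. If $Y$ is a variety of degree less than $\Delta$, $i<r$, and $\widetilde Y$ is a component of $\nu_i^{-1}(Y)$, then
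\begin{equation}\label{R}
\deg\bigl(\widetilde Y\cap\nu_i^{-1}(M_{i+1})\bigr)\le R.
\end{equation}
Choose more than $\Delta\deg(M)$ distinct \emph{marked points} $x_l=(t_l,g_l)\in M$ with $h_{t_l}$ separable. For each of them choose a root $v_l$ of $g_l$.

\begin{claim}
For each $i<r$ there is a polynomial $Q_i$ on $\A^1\times P_i\times P_{r-i}$ such that:
\begin{enumerate}
\item at each point $(t_l,a,b)\in\nu_i^{-1}(x_l)$, its value is $1$ if $a(v_l)=0$, and $0$ otherwise;
\item it vanishes on no variety of positive dimension and degree at most $R$.
\end{enumerate}
\end{claim}

\begin{proof}[Proof of the Claim]
Work in the space of polynomials of degree at most $e$, with $e$ large. Condition (1) defines a non-empty affine subspace whose codimension does not depend on $e$. By (H3) and (H4), each variety in (2) is the zero set of $r+2$ polynomials of degree at most $R$. Such tuples with an infinite zero set form a constructible set of some dimension $e_0$. Vanishing on an infinite set imposes at least $e+1$ linear conditions, since the powers of some coordinate are independent on it. So the polynomials that violate (2) form a constructible set of codimension at least $e+1-e_0$. For large $e$ it cannot contain the subspace defined by (1).
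\end{proof}

For $i<r$, put
$$W_i:=\{(t,ab,v)\;:\;(t,a,b)\in N_i\cap V(Q_i),\ a(v)=0\}\subseteq V.$$
This set is closed, being the image of a variety under a finite morphism. Define
$$C:=\pi\bigl(V\setminus(W_1\cup\dots\cup W_{r-1})\bigr).$$
By (1), the point $(x_l,v_l)$ lies in no $W_i$, so $C$ contains all marked points. In particular $C$ is non-empty, $\dim(C)=r$ and $\deg_\pi(C)\le rm$. If $(t,a,b)\in N_i$ and $(t,ab)\notin M_{i+1}$, then $a=\gcd(h_t,ab)$, and every common root of $h_t$ and $ab$ is a root of $a$. Therefore
\begin{equation}\label{holes}
C\cap\nu_i(N_i\cap V(Q_i))\subseteq M_{i+1}.
\end{equation}

Suppose that $C$ is a union of irreducible locally closed sets of total degree less than $\Delta$. By (H1), the pieces whose closure does not contain $M$ cover at most $\Delta\deg(M)$ points of $M$. So some marked point $x_l$ lies in a piece $E$ whose closure $Y$ contains $M$. As $\deg(Y)<\deg(M)$, we have $\dim(Y)\ge2$. Let $i$ be the largest index with $Y\subseteq M_i$. Then $1\le i<r$.

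Choose a component $\widetilde Y$ of $\nu_i^{-1}(Y)$ that maps onto $Y$. It meets the irreducible curve $\nu_i^{-1}(M)$ in infinitely many points, so it contains that curve. Since $i<r$, it contains a point $p=(t_l,a,b)$ above $x_l$ with $a(v_l)\ne0$. Thus $Q_i(p)=0$. Let $B$ be a component of $\widetilde Y\cap V(Q_i)$ through $p$. Then $\dim(B)\ge\dim(\widetilde Y)-1\ge1$.

The set $\nu_i(B)$ is an irreducible subvariety of $Y$ through $x_l\in E$. As $E$ is open in $Y$, its general points lie in $E\subseteq C$. By \eqref{holes}, $\nu_i(B)\subseteq M_{i+1}$. So $B$ lies in $\widetilde Y\cap\nu_i^{-1}(M_{i+1})$, which is a proper closed subset of $\widetilde Y$. By dimension, $B$ is one of its components, and \eqref{R} gives $\deg(B)\le R$. This contradicts (2).
\end{proof}

A linear embedding of $\A^{r+1}$ in $\A^n$ preserves both estimates. This completes the proof of Theorem \ref{mainD}.

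\section{Classifiers and neural networks with hidden variables}\label{learn}

The growth function $G(\CH,m)$ is the largest number of restrictions of the classifiers in $\CH$ to a set of $m$ points. Online learning uses an adaptive version. Consider a complete binary tree of depth $m$ whose inner nodes are labelled by points of $\A^n$. A classifier selects a path from the root by turning left or right according to its value at each node. The \emph{Littlestone dimension} of $\CH$ is the largest depth of a tree in which every path is selected by some classifier in $\CH$ \cite{Li88}. It is at least the VC-dimension.

\begin{proof}[Proof of Corollary \ref{mainE}]
By Theorem \ref{mainB}, we have $\dl(V)\le D$ in either case. So, for each $x$, the set $\{a:(a,x)\in V\}$ is decided by a list on $\A^N$ of degree at most $D$. Fix a tree of depth $m$. By Lemma \ref{product}, the path selected by the parameter $a$ is decided by a list of degree at most $mD$. Put $\Delta:=\deg(\overline\Omega)$. By Lemma \ref{triangular} and \eqref{chardin}, the number of paths selected by points of $\Omega$ is at most
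$$H_\Omega(mD)\le\Delta\binom{mD+\rho}{\rho}.$$
Trees whose labels depend only on the depth give the bound on the growth function.

Suppose that all $2^m$ paths are selected. If $\rho=0$, then $2^m\le\Delta$. Otherwise put $\sigma:=m/\rho$. Since $e(1+\sigma)\le5\cdot2^{\sigma/2}$ for $\sigma\ge0$, we get
$$2^m\le\Delta\bigl(eD(1+\sigma)\bigr)^\rho\le\Delta(5D)^\rho2^{m/2}.$$
Hence $m\le2\rho\log_2(5D)+2\log_2\Delta$.
\end{proof}

The bound for the growth function in \cite{PS25} is $\lci(\Omega)(1+m\grad(V))^{\rho}$. Corollary \ref{mainE} implies it, because $\dl(V)\le\grad(V)$. It also applies directly to families for which no quantifier-free description is at hand.

\begin{example}[{\bf Networks with feedback and rational activation function}]
Let $\varphi=p/q$, where $p$ and $q$ are coprime of degree at most $d$. Consider a network with $L$ neurons and activation function $\varphi$ whose graph, unlike those of \cite{PS25}, may contain cycles. Neuron $i$ receives a weighted sum $\ell_i(a,x,z)$ of the constant $1$, the inputs $x$ and the values $z$ of the neurons. An \emph{equilibrium} is a solution of $z_i=\varphi(\ell_i)$ for $1\le i\le L$. There may be none, several or infinitely many. Say that the weights $a$ accept $x$ if some equilibrium has $z_L\ne0$.

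As $p$ and $q$ are coprime, the accepted pairs $(a,x)$ form the projection of the variety
$$\{(a,x,z,w)\;:\;z_iq(\ell_i)=p(\ell_i)\ \ (1\le i\le L),\quad wz_L=1\}.$$
Its degree $D$ is at most $2(2d+1)^L$. If the weights range over a constructible set $\Lambda$, the Littlestone dimension of the resulting classifiers is at most
$$2\dim(\Lambda)\log_2(5D)+2\log_2\deg(\overline\Lambda).$$
No hypothesis on the equilibria or on the characteristic is needed.
\end{example}

\end{document}
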